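# Best Responses Against Smooth Threshold Attackers Can Require Exponentially Many Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the defender's best response in the intrusion response game of Hammar and Stadler. Their self-play algorithm T-FP rests on the statement that, against any attacker, one belief threshold for each of the $L$ defensive actions is optimal. We show that this statement fails even approximately. We keep their rewards, under which no expected payoff exceeds $40$, and let $L$ and the effective horizon grow together. The attacker follows their smoothed threshold rule with exponent $m$ (they use $m=20$), with one extra parameter for the first time-step. For every rational $m>1$ and every $\varepsilon\in(0,1)$, we construct attackers against which the defender can earn $40-\varepsilon$, but needs $2^{\Omega(L)}$ thresholds to earn more than $\varepsilon$. Further, it is PSPACE-complete to decide whether a best response earns at least $40-\varepsilon$ or at most $\varepsilon$. These bounds hold in two regimes: for every fixed informative alert distribution with full support, if the attacker's parameters may be exponentially large; and for start parameters of size $O(\log L)$, if the alert distribution may depend on the instance. In the second regime the condition $m>1$ is sharp: for $m\le1$, we compute an $\varepsilon$-best response with polynomially many thresholds in polynomial time.

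## I. Introduction

Self-play finds security strategies by repeatedly computing a best response against the opponent's current strategy. Its cost therefore depends on how complex best responses can be.

Hammar and Stadler [1] model intrusion response as a stopping game in which the defender has $L$ defensive actions and the attacker can condition on the defender's belief. Their Theorem 1.B states that, if the alert distribution is totally positive of order 2 (TP-2), every attacker strategy has a best response given by $L$ belief thresholds. Their algorithm, Threshold Fictitious Self-Play (T-FP), accordingly searches over threshold vectors, which it smooths with a logistic function of exponent $20$.

In this paper, we ask how far this reduction of the search space can be justified. The proof in [1] applies a theorem for static attackers [2], where the transition probabilities do not depend on the belief. Against a dynamic attacker they do. We show that the resulting feedback can make the belief update unstable, and that an unstable update can carry out an arbitrary interactive proof.

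We make three contributions. The first two are worst-case lower bounds for growing $L$ and horizon. They hold against a single smooth threshold attacker with any rational exponent $m>1$, provided that either its parameters may be exponentially large or the alert distribution may depend on the instance.

First, we show that the defender can need $2^{\Omega(L)}$ thresholds to obtain any fixed fraction of the best response payoff. This refutes [1, Thm. 1.B] and its approximate versions. Second, we show that approximating this payoff is PSPACE-complete, and that finding a near-optimal threshold vector is NP-hard. Third, we give an approximation scheme for $m\le1$, which runs in polynomial time when the horizon and the start parameters are polynomially bounded. For such instances, the critical exponent is thus exactly $1$.

## II. The Intrusion Response Use Case

An operator, the defender, monitors alerts from an IT infrastructure. It has an ordered list of countermeasures, and the last one closes the gateway. A countermeasure pays off during an intrusion and is costly otherwise. The attacker sees the alerts and the countermeasures. It chooses when to start an intrusion and when to abort it. We consider the task that the defender faces in each iteration of self-play: it knows the attacker's strategy and must time its countermeasures.

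## III. Formalizing the Best Response Problem

We use the game of [1], with the rewards and stopping probabilities from its evaluation.

**States and actions.** At time $t\ge1$, the state is $s_t=0$ (no intrusion) or $s_t=1$ (intrusion), and the defender has $l_t$ stops left. We call $l_t$ the *level*. Initially $s_1=0$ and $l_1=L$. The players move simultaneously. The defender continues or stops. A stop lowers the level by one, and the game ends at level $0$. In state $0$, the attacker may *start*, which makes the next state $1$. In state $1$, it may *abort*, which ends the game. If it does not abort, the game ends with probability $\phi_l=1/(2l)$.

**Rewards.** In state $0$, the defender receives $-2/l$ for stopping and $0$ for continuing. In state $1$, it receives $0$ if the attacker aborts. Otherwise it receives $20/l$ for stopping and $-1$ for continuing.

**Alerts.** At each time $t\ge2$, both players observe $o_t\sim f_{s_t}$. Here $f_0,f_1$ are distributions on a finite set $\mathcal O$ with positive rational probabilities. Let $\lambda=\log(f_1/f_0)$. Ordering $\mathcal O$ by $\lambda$ makes $f$ TP-2, so the hypothesis of [1, Thm. 1.B] is always met.

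**Belief update.** Let $b_t$ be the posterior probability of state $1$, given that the game is running, and let $x_t=\log(b_t/(1-b_t))$. If the attacker starts with probability $q_l(x)$ and aborts with probability $a_l(x)$, Bayes' rule gives

$$x_{t+1}=G_{l_t}(x_t)+\lambda(o_{t+1}),\qquad G_l(x)=\log\frac{q_l(x)+(1-\phi_l)e^{x}(1-a_l(x))}{1-q_l(x)}.\tag{1}$$

**Attacker strategies.** Let $\sigma(x)=1/(1+e^{-x})$. A *smooth threshold attacker* with exponent $m>0$ uses

$$q_l(x)=\sigma\big(-m(x-\theta_{0,l})\big),\qquad a_l(x)=\sigma\big(m(x-\theta_{1,l})\big).\tag{2}$$

This is the smoothing in [1, Eq. 31], where $m=20$. Applying it to a smoothed defender threshold, as in [1, Eq. 33], gives $m=400$. We adopt three conventions.

- The attacker starts at low beliefs and aborts at high beliefs, as in [1, Thm. 1.C].
- We allow $\theta_{1,l}=\pm\infty$, i.e., the belief thresholds $0$ and $1$.
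- At $b_1=0$, (2) would make the first move deterministic and confine all later beliefs to $\{0,1\}$. We therefore let the attacker start with probability $q_L(\theta_*)$ at belief $0$, where $\theta_*\in\mathbb R$ is a parameter. This belief occurs only at $t=1$.

Such an attacker belongs to the strategy space of [1]. We call $\theta_*$ and $\theta_{0,l}$ its *start parameters* and denote their largest absolute value by $\Theta$. An *average* of such attackers averages their start probabilities and their abort probabilities.

**Defender strategies.** A strategy may randomize and may use all past alerts and own actions. A *threshold strategy* stops at level $l$ exactly when $b_t\ge\alpha_l$. As in T-FP, the $\alpha_l$ need not be ordered. A strategy has *variation at most $\nu$* if, for each sequence of own past actions, its stop probability is a function of $b_t$ with total variation at most $\nu$. This includes every strategy with at most $\nu$ thresholds per level. Smoothed threshold strategies and their averages have variation at most $1$.

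**Objective.** An *instance* consists of $L$, a discount factor $\gamma$, $f$, and an attacker. Finite parameters are rationals written in binary. Let $J(\pi)$ be the expected discounted reward of the defender strategy $\pi$, and let $V^*=\max_\pi J(\pi)$. Since $(l_t,b_t)$ is a controlled Markov process, a pure function of $(l,b)$ attains the maximum.

A positive reward equals $40\phi_l$ and arises only in a step that ends the game with probability at least $\phi_l$. Hence

$$J(\pi)\le40.\tag{3}$$

## IV. Analysis of Best Responses

### A. Lower Bounds for $m>1$

We consider instances with a single smooth threshold attacker and $1/(1-\gamma)=O(L)$, in either of two regimes.

- **Regime (i).** The pair $f_0\ne f_1$ is arbitrary and fixed, and $\Theta$ may be exponential in $L$.
- **Regime (ii).** We have $\Theta=O(\log L)$ and $|\mathcal O|=2$, and $f$ depends on the instance.

**Theorem 1.** *Fix a rational $m>1$, a number $\varepsilon\in(0,1)$, and one of the two regimes.*

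*(A) There is $c>0$ such that, for infinitely many $L$, some instance has $V^*\ge40-\varepsilon$, while $J(\pi)\le\varepsilon$ for every strategy $\pi$ with variation at most $2^{cL}$.*

*(B) It is PSPACE-complete to distinguish instances with $V^*\ge40-\varepsilon$ from instances with $V^*\le\varepsilon$.*

*(C) It is NP-hard to distinguish instances where some threshold strategy earns at least $40-\varepsilon$ from instances with $V^*\le\varepsilon$.*

*Proof.* See Appendix A–E. ∎

In our instances, a defender that never stops earns $0$. By (3), the gap thus covers almost the whole range between doing nothing and the largest possible payoff. The exponent in (A) is optimal up to a factor $O(\log L)$: it suffices to play optimally for $H=O(L\log L)$ steps, and each action sequence of at most that length leads to at most $|\mathcal O|^H$ beliefs.

The construction starts from the following observation. At a level where the attacker always aborts, (1) becomes

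$$x_{t+1}=-m\,x_t+m\theta_{0,l_t}+\lambda(o_{t+1}).\tag{4}$$

This is an unstable linear system, and the defender switches its input by stopping. If $x_t$ diverges, the attacker starts and then aborts, which ends the game without reward. The defender earns about $40$ only if it keeps $x_t$ balanced until it reaches the low levels, where the attacker never aborts. We choose the thresholds so that balancing requires the stopping times to spell out an accepting transcript of an interactive proof, whose challenges come from the alerts.

### B. An Approximation Scheme for $m\le1$

**Theorem 2.** *Let the attacker be an average of smooth threshold attackers with a rational exponent $0<m\le1$, and let $\varepsilon\in(0,1)$. A pure stationary strategy with $J(\pi)\ge V^*-\varepsilon$ can be computed in time polynomial in the instance size, $\Theta$, $1/(1-\gamma)$, and $1/\varepsilon$. Its number of thresholds obeys the same bound.*

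*Proof.* See Appendix F. ∎

In regime (ii), Theorems 1 and 2 place the transition at $m=1$, both for the running time and for the number of thresholds.

### C. Comparison with Minimax Strategies

The following is a routine consequence of the theory of one-sided games [3]. We include it for comparison.

**Proposition 1.** *A defender strategy that guarantees the value of the game minus $\varepsilon$ against all attackers can be computed in time polynomial in the size of the game, $1/(1-\gamma)$, and $1/\varepsilon$.*

*Proof.* See Appendix G. ∎

### D. Discussion of the Results

Our results have three consequences for self-play in the regimes of Theorem 1.

(*a*) Unless P = PSPACE, the best response step is harder in the worst case than the minimax problem that self-play is meant to solve.

(*b*) An exploitability estimate that uses threshold responses for the defender can be too small by $40-2\varepsilon$. Drawing a threshold vector at random before the episode does not help, since $J$ is linear in such mixtures.

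(*c*) Circuits of polynomial size cannot always represent near-optimal responses unless PSPACE = MA. Otherwise a prover could send the circuit, and a verifier could estimate its payoff by simulation (cf. [4], [5, App. C]).

The lower bounds concern the worst case. Our attackers are designed for the reduction, and we do not show that a run of T-FP encounters them. They also rely on exact beliefs: in regime (i) the beliefs are doubly exponentially small, and in regime (ii) $f_1$ is exponentially close to $f_0$. We make no claim about the experiments with $L=7$ in [1].

## V. Related Work

### A. Structure of Stopping Strategies

Threshold theorems for multiple stopping with fixed transition probabilities appear in [2], [6]. The closest precedent for Theorem 1.A is due to Krishnamurthy [7]. He shows that quickest detection with social learning, where the observation law depends discontinuously on the belief, can have optimal strategies with several thresholds. Our belief update is smooth, and our exponential bound applies to every strategy that earns a fixed fraction of the optimum.

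### B. Complexity of Partially Observed Control

Partially observed decision problems are PSPACE-hard to solve [4] and to approximate [8]. Recent work proves hardness for restricted multi-environment models [9] and for best responses in imperfect-information games [10]. Hard best responses are also known for repeated games played by automata [11]. These reductions build a state space or an automaton from the input. Our game has one hidden bit and prescribed rewards, and in regime (i) the input enters only through $L$, $\gamma$, and the attacker's thresholds.

We borrow several ideas. Haase and Kiefer [12] encode a subset-sum game against a random player in a single counter. Condon et al. [13] derive inapproximability of stochastic problems from interactive proofs. Golowich et al. [5] derive efficient planning from filter stability, and the grid argument in Theorem 2 is standard for Lipschitz decision processes [14].

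## VI. Conclusion and Future Work

Against a belief-dependent attacker, TP-2 alerts do not ensure that threshold strategies are optimal or near-optimal. For smooth threshold attackers with polynomially bounded horizon and start parameters, the worst-case complexity is decided by the exponent. Approximate best responses take polynomial time for $m\le1$ and are PSPACE-hard for $m>1$. We leave open whether the hardness persists when $f$ is fixed and $\Theta$ is polynomially bounded at the same time.

## Appendix: Proofs

In Appendix A–E, we put $\mu=-1/m$ and $\beta=1/(m-1)=\sum_{i\ge1}m^{-i}$. Constants may depend on $m$, on $\varepsilon$ and, in regime (i), on $f$.

### A. Alerts as a Source of Randomness

We introduce a scale $\kappa$. In regime (i), $\kappa$ is a fixed integer with $\kappa\ge\max|\lambda|$. In regime (ii), we choose $\kappa\in(0,1]$ later and set $f_0=(\frac12,\frac12)$ and $f_1=(\frac12-\frac\kappa4,\frac12+\frac\kappa4)$. Define

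$$\eta_t=\lambda(o_{t+1})/\kappa\in[-1,1],\qquad \Xi_k=\sum_{u=1}^k(-m)^{k-u}\eta_u .$$

Then

$$|\Xi_k|\le\beta m^k,\qquad |\mu^{t-k}\Xi_t-\Xi_k|\le\beta\quad(t\ge k).\tag{5}$$

Let $\mathbb P_0$ be the law of a run in which the defender's strategy receives independent alerts from $f_0$. This run can be coupled to agree with the game for as long as the state is $0$.

**Lemma 1.** *There are constants $C_0$ and $\rho<1$ such that $\mathbb P_0[|\Xi_k-y|\le r]\le C_0r\rho^k$ for all $k\ge1$, $r\ge1$, and $y\in\mathbb R$.*

*Proof.* Distinct values of $\eta_t$ differ by at least a constant $\delta>0$, and each has probability at most a constant $\omega<1$. In regime (ii), we can take $\delta=1$ and $\omega=\frac12$ for every $\kappa$.

Choose an integer $s$ with $m^s\ge1+4/\delta$, and condition on all $\eta_u$ for which $s$ does not divide $k-u$. Take two assignments of the remaining $\lceil k/s\rceil$ variables, and let $js$ be the largest exponent at which they differ. Their sums differ by at least $m^{js}(\delta-2/(m^s-1))\ge\delta/2$. An interval of length $2r$ thus contains the sums of at most $4r/\delta+1$ assignments. Each has probability at most $\omega^{k/s}$. ∎

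### B. Encoding a Linear Equation in the Thresholds

A *script* divides the steps $1,\dots,T$ into segments with end times $\tau_1<\dots<\tau_n=T$, where $\tau_0=0$. Each segment is a *pause* or a *choice*. A choice $j$ has four steps, an integer weight $v_j$, and a variable $y_j\in\{0,1\}$. The script also specifies integers $v_0$ and $K\in[0,T]$. Its *residual* is

$$\Delta=\Xi_K+v_0+\sum_{j\text{ choice}}v_jy_j .$$

A *solution* is a rule that selects each $y_j$ from $\eta_1,\dots,\eta_{\tau_{j-1}}$ and achieves $|\Delta|\le1$ for all alert sequences. Let $\bar v=\max(2,\max_{j\ge0}|v_j|)$.

We assign the highest levels of the game to the segments in order, one to each pause and three to each choice. Let $\tau'_j$ be the time of the stop that leaves the last level of segment $j$. A run is *punctual* if $\tau'_j=\tau_j$ for all $j$. In a punctual run, exactly one level of each choice is held for two steps. We set $y_j=1$ if it is the third level and $y_j=0$ otherwise.

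**Lemma 2.** *There is $C\ge1$, depending only on $m$, such that the following holds. From any script we can compute, in time polynomial in $T+\log\bar v$, an instance in the chosen regime with $T\le L=O(T+\log\bar v)$ and these properties.*

*(a) If the script has a solution, then $V^*\ge40-\varepsilon$.*

*(b) If it has no pauses and a constant solution, then some threshold strategy earns at least $40-\varepsilon$.*

*(c) Every strategy satisfies $J(\pi)\le40\,\mathbb P_0[\text{the run is punctual and }|\Delta|\le C]+\varepsilon/2$.*

*Proof.* **Construction.** Put $C_2=8\beta m^4$ and $C=C_2+\beta$. We choose sufficiently large integer constants $C_3$, $A\ge1+4\beta$, and $C_1$, in this order. Define

$$P=\bar v m^T,\qquad d_j=C_1Pm^TA^{n-j},\qquad c_j=\sum_{i=j}^nd_i,\qquad p_j=v_j\mu^{K-\tau_j+1},$$

where $c_{n+1}=0$, and $p_j=0$ for a pause. Note that $|p_j|\le P$. Put $W=c_1+P$, let $M$ be the least integer with $m^M\ge8(1+\beta)(W+1)$, and put

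$$B=C_2m^{T+M-K}\ge8(1+\beta)(W+1).\tag{6}$$

Each level $l$ of segment $j$ gets the offset $w_l=c_j$, except that the third level of a choice gets $c_j+p_j$. The next $M+3$ levels get $w_l=0$. We call all these levels *upper*. There are at most $T'=T+M+3$ of them. Below them lie $L'=C_3T'$ *lower* levels. This defines $L$, and we set $\gamma=1-1/(C_3L)$.

We have $2T\le M=O(T+\log\bar v)$ and $L=O(M)$. Since $B\ge m^M\ge C_1$, a large $C_1$ ensures $B\ge8\lceil\log_2L\rceil$. In regime (ii), set $\kappa=8\lceil\log_2L\rceil/B$. In both regimes,

$$e^{-\kappa B/4}\le L^{-2}.\tag{7}$$

Let

$$z_1=\mu^Kv_0-\sum_jd_j\frac{\mu^{\tau_j}-1}{m+1}-\sum_jp_j\mu^{\tau_j}.$$

The attacker has $\theta_*=\kappa(z_1-B/2)$ and

$$(\theta_{0,l},\theta_{1,l})=\begin{cases}\big(\kappa(w_l-(m+1)B/2)/m,\ -\infty\big)&l\text{ upper},\\ (\kappa B,\ +\infty)&l\text{ lower}.\end{cases}$$

As $|z_1|\le(1+\beta)W\le B$, we have $\Theta=O(\kappa B)$, which is $O(\log L)$ in regime (ii).

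**Belief dynamics.** Write $x_t=\kappa(z_t-B/2)$ for $t\ge2$. By (4) and the choice of $\theta_*$, every step $t\ge1$ at an upper level satisfies

$$z_{t+1}=-mz_t+w_{l_t}+\eta_t,\tag{8}$$

and the start probability in this step is

$$\sigma\big(\kappa(-mz_t+w_{l_t}-B/2)\big).\tag{9}$$

Thus $z_{t+1}=(-m)^tS_t$, where $S_t=z_1+\sum_{u\le t}\mu^u(w_{l_u}+\eta_u)$.

The summand $d_j$ is part of the offset exactly in the steps $u\le\tau'_j$, and $\sum_{u=1}^\tau\mu^u=(\mu^\tau-1)/(m+1)$. For every upper step $t\ge\tau'_n$, we therefore have

$$S_t=\frac1{m+1}\sum_jd_j(\mu^{\tau'_j}-\mu^{\tau_j})+E,\qquad |E|\le\bar v+\beta(2P+1)\le(1+3\beta)P.\tag{10}$$

In a punctual run, $p_j$ contributes $p_j\mu^{\tau_j}+y_jp_j\mu^{\tau_j-1}=p_j\mu^{\tau_j}+\mu^Kv_jy_j$ to the sum over $u$. Then $\mu^{-K}S_t=\Delta+\sum_{u=K+1}^t\mu^{u-K}\eta_u$, so

$$|\mu^{-K}S_t-\Delta|\le\beta.\tag{11}$$

**Proof of (c).** Let $t^*$ be the first time at the third-last upper level. If there is no such time, the run never reaches a lower level. Otherwise $t^*-1\ge\tau'_n+M$, and the steps $t^*,t^*+1,t^*+2$ are at upper levels with offset $0$.

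If $z_{t^*}>B$, then $z_{t^*+1}<-mB+1\le-B$. Hence $|z_{t^*}|>B$ implies $z_t<-B$ for some $t\in\{t^*,t^*+1\}$. By (7) and (9), an attacker that has not yet started does so at time $t$ with probability at least $1-L^{-2}$. Any start at or before time $t^*+1$ is followed by an abort at an upper level. Rewards at upper levels are never positive, so the argument for (3) gives

$$J(\pi)\le40\,\mathbb P_0[t^*<\infty,\ |z_{t^*}|\le B]+40L^{-2}.$$

The last term is at most $\varepsilon/2$ for large $C_3$. It remains to show that $|z_{t^*}|\le B$ forces punctuality and $|\Delta|\le C$.

Suppose that the run is not punctual. Let $j$ be the first index with $\tau'_j\ne\tau_j$, and let $t_0=\min(\tau_j,\tau'_j)\le T$. In absolute value, term $j$ of the sum in (10) is at least $d_j(m-1)m^{-t_0-1}$. The later terms total at most $2d_jm^{-t_0-1}/(A-1)$, which is at most half of that. For large $C_1$, it follows that

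$$|S_{t^*-1}|\ge\frac{C_1P(m-1)}{2m(m+1)}-(1+3\beta)P>C_2m^T .$$

Thus $|z_{t^*}|>C_2m^{T+M}\ge B$.

If the run is punctual, then $t^*-1\ge T+M$. Hence $|z_{t^*}|\le B$ gives $m^K|S_{t^*-1}|\le C_2$, and (11) gives $|\Delta|\le C$.

**Proof of (a).** Let the defender play the solution punctually and stop in every step after $T$. The upper steps are then $1,\dots,T'$, and $|S_{T'}|\le(1+\beta)m^{-K}$ by (11). Solving (8) backwards gives, for all alert sequences and $t\le T'+1$,

$$|z_t|\le(1+\beta)m^{t-1-K}+\beta\Big(1+\max_{t\le u\le T'}|w_{l_u}|\Big),\tag{12}$$

where an empty maximum is $0$. Since $1+\beta=m\beta$, the first term is at most $B/8$. With (6), we get $|z_t|+1\le B/4$.

By (7)–(9), the start probability is at most $L^{-2}$ in each upper step. At level $L'$ we have $x<0$, so it is at least $1-L^{-2}$. Thus, with probability at least $1-1/L$, the attacker starts exactly at level $L'$. It then never aborts, and the remaining stops have the undiscounted expected reward

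$$\sum_{l<L'}40\phi_l\prod_{l<i<L'}(1-\phi_i)=40\Big(1-\prod_{l<L'}(1-\phi_l)\Big)\ge40\big(1-1/\sqrt{L'}\big).$$

The game lasts at most $2L$ steps, and $\gamma^{2L}\ge1-2/C_3$. The reward $-1$ never occurs. Stops at levels $l\ge L'$ cost at most $2(T'+1)/L'\le4/C_3$. Later costs total at most $2L$ and arise with probability at most $L^{-2}$. Hence

$$J\ge40\Big(1-\frac1L\Big)\Big(1-\frac2{C_3}\Big)\Big(1-\frac1{\sqrt{L'}}\Big)-\frac4{C_3}-\frac2L\ge40-\varepsilon$$

for large $C_3$.

**Proof of (b).** We implement the strategy from (a) with thresholds. Since $c_{j+1}\le c_j/A$ and $m^T\le P\le c_j/C_1$, (12) gives $|z_{\tau_j+1}|/c_j=O(1/A+1/C_1)$. The implied constant depends only on $m$. Apply (8) backwards through choice $j$. Up to errors of the same order, the values of $z_t/c_j$ in its fourth, third, second, and first steps are the successive partial sums of $m^{-1}-m^{-2}+m^{-3}-m^{-4}$.

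For large $A$ and $C_1$, one fixed number therefore lies above the first value and below the second, for all alert sequences. Another lies above the third value and below the fourth. If $y_j=0$, we use the former to define the threshold of the first level. If $y_j=1$, we use the latter for the third level. All other levels get $\alpha_l=0$. This also works at $t=1$, since $b_1=0$ lies below every positive threshold. ∎

### C. Proof of Theorem 1.A

*Proof.* Choose a constant $k'$ with $C_0C\rho^{k'}\le\varepsilon/160$ and a constant $Q=2^{s}>2\beta m^{k'}+2C$. For large $k$, let the script consist of:

- a pause of length $K=k+k'$;
- $s$ choices that spell an integer $Y\in\{0,\dots,Q-1\}$;
- $O(k)$ choices that spell a signed integer $Y'$ in two's complement.

We choose the weights so that $\Delta=\Xi_K-Y-QY'$. Rounding $\Xi_K$ gives a solution, so $V^*\ge40-\varepsilon$. Moreover, $k\le L=O(k)$.

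Let $\pi$ have variation at most $\nu$, and call the event in Lemma 2(c) *success*. We may force $\pi$ to be punctual during the pause, since this cannot lower the probability of success. On success, the next $4s$ actions determine $Y$. They are all taken at upper levels because $M\ge2T$.

Fix one of these steps $t$ and the actions before it. By (8), $z_t$ equals $\Xi_{t-1}$ plus a constant. By (5), the stop probability thus has the form $F(\Xi_k+e)$, where $|e|\le\beta$ and $F$ has total variation at most $\nu$. There are fewer than $2^{4s}$ such functions $F$.

Consider a second defender that uses $F(\Xi_k)$ instead, with the same uniform random numbers. Partition $\mathbb R$ into cells of length $\beta$. The difference $|F(\Xi_k+e)-F(\Xi_k)|$ is at most the variation of $F$ on the cell of $\Xi_k$ and its two neighbors. By Lemma 1, its expectation is at most $3\nu C_0(1+\beta)\rho^k$. The two defenders therefore act differently in these $4s$ steps with probability $O(\nu\rho^k)$.

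The variable $\Xi'=\Xi_K-(-m)^{k'}\Xi_k$ has the law of $\Xi_{k'}$. It is independent of $\Xi_k$ and the random numbers, which together determine the second defender's actions. If both defenders act alike, success requires $\Xi'$ to lie within $C$ of the set $Y-(-m)^{k'}\Xi_k+Q\mathbb Z$. Since $|\Xi'|\le\beta m^{k'}$, at most one point of this set is within reach. By Lemma 1, this event has probability at most $\varepsilon/160$.

Success thus has probability at most $\varepsilon/160+O(\nu\rho^k)$. This is at most $\varepsilon/80$ if $\nu\le2^{cL}$, $c$ is small, and $k$ is large. Lemma 2(c) gives $J(\pi)\le\varepsilon$. ∎

### D. Proof of Theorem 1.B

We use the interactive proof for quantified Boolean formulas [15] in Shen's form [16]. For a formula $\Psi$, it has $N$ rounds and a degree bound $D$, both polynomial in $|\Psi|$, and it works over $\mathbb F_Q$ for any prime $Q>D$. A transcript $(g_1,r_1,\dots,g_N,r_N)$ consists of univariate polynomials $g_i$ of degree at most $D$ and challenges $r_i\in\mathbb F_Q$. Acceptance is decidable in polynomial time, and the following holds.

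- If $\Psi$ is true, each $g_i$ can be chosen from $r_1,\dots,r_{i-1}$ so that every sequence of challenges leads to acceptance.
- If $\Psi$ is false, there are sets $R_i\subseteq\mathbb F_Q$ of size at most $D$, each determined by the transcript up to $g_i$, such that every accepted transcript has $r_i\in R_i$ for some $i$.

Here $R_i$ is the set where $g_i$ agrees with the correct polynomial, and it is empty if the two are identical. We need this round-by-round form because our challenges are not uniform and the defender can influence them.

*Proof of hardness.* Put $C'=C+1+2\beta$. Choose $k=O(\log|\Psi|)$ with $NDC_0C'\rho^k\le\varepsilon/80$, and find a prime $Q>\max(D,2\beta m^k+2C')$ of polynomial magnitude by exhaustive search.

For $i=1,\dots,N$, the script has choices that spell $g_i$, then a pause of length $k$ that ends at a time $T_i$, and then choices that spell $r_i$. Put $K=T_N$. Further choices spell a signed integer $X$, with enough bits to represent the integer nearest to $\Xi_K$.

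Take a NAND circuit of polynomial size that checks two conditions on these bits:

1. They encode an accepted transcript.
2. For each $i$, some integer $\hat r_i\equiv r_i\pmod Q$ satisfies $|\hat r_i-\mu^{K-T_i}X|\le1+\beta$.

For bits $y,y',y''$, we have $y''=\mathrm{NAND}(y,y')$ exactly when $y+y'+2y''-s-2=0$ for some bit $s$. Append two choices for each gate, one for its output and one for $s$. Let $E_1=0,E_2=0,\dots$ be the gate equations together with the equation that the circuit outputs $1$. Since $|E_e|\le3$, the integer $\sum_e7^eE_e$ vanishes only if all equations hold. We choose the weights so that

$$\Delta=\Xi_K-X+Z\sum_e7^eE_e,$$

with an integer $Z>C+\beta m^K+\max|X|$. The script has polynomial size.

Suppose that $\Psi$ is true. The defender spells the honest polynomials. It takes $\hat r_i$ and $X$ to be the integers nearest to $\Xi_{T_i}$ and $\Xi_K$, and it spells $r_i=\hat r_i\bmod Q$. Condition 2 holds by (5). With the correct gate bits, this is a solution, so $V^*\ge40-\varepsilon$.

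Suppose that $\Psi$ is false, and consider a punctual run with $|\Delta|\le C$. All equations hold, and $|\Xi_K-X|\le C$. By (5) and condition 2, $|\hat r_i-\Xi_{T_i}|\le C'$ for all $i$. Hence, for some $i$, $\Xi_{T_i}$ lies within $C'$ of an integer whose residue belongs to $R_i$.

Fix $i$, and condition on $\eta_1,\dots,\eta_{T_i-k}$ and on the actions before pause $i$. These determine $R_i$, which we take to be empty if the run has not been punctual so far. Now $\Xi_{T_i}$ is a constant plus an independent copy of $\Xi_k$. By the choice of $Q$, at most one integer in each residue class is within reach. Lemma 1 bounds the conditional probability by $DC_0C'\rho^k$. The sum over $i$ is at most $\varepsilon/80$, and Lemma 2(c) gives $V^*\le\varepsilon$. ∎

*Proof of membership.* Up to an arbitrarily small constant error, we can truncate the game after $H=O(L\log L)$ steps. By (13) below, $G_l$ is $(2m-1)$-Lipschitz, and $|G_l(0)|\le m\Theta+2$. Polynomially many bits thus suffice to track $x_t$ with exponentially small error for $H$ steps. A depth-first evaluation of the tree of actions and alerts approximates $V^*$ in polynomial space. ∎

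### E. Proof of Theorem 1.C

*Proof.* Deciding whether $\sum_je_jy_j=e_0$ has a solution in bits, for given integers $e_j$, is NP-hard [17]. Take a script without pauses, with $K=0$, $v_j=\lceil2C\rceil e_j$, and $v_0=-\lceil2C\rceil e_0$. If the equation is solvable, Lemma 2(b) applies. Otherwise $|\Delta|>C$ for all $y$, and Lemma 2(c) gives $V^*\le\varepsilon$. ∎

### F. Proof of Theorem 2

*Proof.* Since $\sigma'=\sigma(1-\sigma)$ and $p(1-p)$ is concave, an average of attackers (2) satisfies $-mq(1-q)\le q'\le0$ and $0\le a'\le ma(1-a)$. By (1), $e^{G_l}$ is the sum of $q/(1-q)$ and $(1-\phi_l)e^x(1-a)/(1-q)$, where the second term is absent if $a\equiv1$. Hence, for any $m>0$, $G_l'$ is a convex combination of

$$\frac{q'}{q(1-q)}\in[-m,0]\qquad\text{and}\qquad1-\frac{a'}{1-a}+\frac{q'}{1-q}\in[1-2m,1].\tag{13}$$

For $m\le1$, this gives $|G_l'|\le1$. Also, $|G_l(0)|\le\Theta+2$. With $\Lambda=2\Theta+2+\max|\lambda|$, we get $|x_2|\le\Lambda$ and $|x_{t+1}|\le|x_t|+\Lambda$.

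Put $h=1/(1-\gamma)$ and consider the decision process with states $(l,x)$, where the initial belief is one extra state. Its expected rewards are $O(1)$-Lipschitz in $x$. So is, in the $\ell_1$ norm, the vector of probabilities of continuing with each alert. Values are bounded by $20h$. Since $|G_l'|\le1$, a step of value iteration turns a Lipschitz constant $k$ into at most $\gamma k+O(h)$. The optimal action values are therefore $O(h^2)$-Lipschitz.

Take a grid of mesh $\delta\le1$ on $|x|\le2H(\Lambda+1)$. Run $H$ rounds of backward induction with numerical precision $\delta$, rounding each successor to the grid. At grid points with $|x|\le H(\Lambda+1)$, this yields the optimal action values with error $O(h^3\delta+h\gamma^H)$.

Let $\pi$ round $x_t$ to the grid and act greedily. The first $H$ beliefs lie in the range where the error bound applies, so $V^*-J(\pi)=O(h^4\delta+h^2\gamma^H)$. Taking $\delta$ to be a small multiple of $\varepsilon/h^4$ and $H=O(h\log(2h/\varepsilon))$ makes this at most $\varepsilon$. The grid has polynomial size, and $\pi$ is constant on each grid cell. ∎

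### G. Proof of Proposition 1

*Proof.* Call $\alpha\in\mathbb R^2$ *secured* at level $l$ if some defender strategy earns at least $\alpha(s)$ from each state $s$ against all attackers. We view $\alpha$ as a linear function of the belief.

We use the following facts from [3, §§6–8]. The value function of the game is the fixed point of a monotone $\gamma$-contraction $\mathcal H$. Suppose that $V$ is, at each level, the maximum of finitely many secured vectors. Then $\mathcal HV$ is the maximum of the secured vectors obtained by playing one mixed action and continuing, for each action and alert, with a mixture of the given vectors. A linear program of polynomial size finds a maximizer at any given belief.

Put $h=1/(1-\gamma)$ and start from the constant vector $-20h$. In each round, solve this program at every level and at every point of a belief grid of mesh $\delta\le1$. Round the resulting vectors down to multiples of $\delta$. All entries remain $O(h)$, so the new function is at least $\mathcal HV-O(h\delta)$ everywhere.

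After $H$ rounds, the error is $O(h^2\delta+h\gamma^H)$. This is at most $\varepsilon$ for polynomially bounded $H$ and $1/\delta$. The stored solutions of the linear programs form a randomized finite-state strategy that secures the final vectors. ∎
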